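# Time-sharing alphabet size and rate loss for randomized codes on interference channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang characterized the rate region of randomized fixed-composition codes on the two-user interference channel. He argued from a picture that "uniform" (coded) time-sharing improves on simple time-sharing, which is the convex hull operation. We measure this gain as a function of the size $m$ of the time-sharing alphabet, in the worst case over finite-alphabet memoryless channels without input costs.

For two users, the convex hull of the regions with $m=1,2,3$ is guaranteed exactly the fraction $1/2,\ 2/3,\ 1$ of the region with unrestricted $m$. This holds with or without Han–Kobayashi rate splitting. If no convex hull is taken, four values always give the whole Han–Kobayashi region, and three may not.

For $K$ users without rate splitting, the optimal cardinalities are $K^2-K+1$ with the convex hull and $K^2$ without it. For $1\le r<K$ and $r^2-r+1\le m<r^2+r$, the guaranteed fraction is exactly $r/K$. At the remaining values $m=r^2+r$ with $K\ge3$, we determine it only up to an error exponentially small in $K$.

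## I. Introduction

In [1], Chang determines the rate pairs that randomized fixed-composition codes achieve on a two-user interference channel, and he compares two ways of combining compositions. *Simple* time-sharing concatenates separate codes. *Uniform* time-sharing, also called coded time-sharing, uses one code whose composition changes along the block according to a variable $U$. The second is claimed to give a larger region. The evidence is a drawing of polygons, with no channel specified. In this paper we ask how large the improvement can be, and how many values $U$ needs in order to obtain it.

The distinction has a long history. Averaging mutual informations before intersecting the regions of two receivers goes back to Ahlswede [2], and Han and Kobayashi [3] built a time-sharing variable into their inner bound. For a single receiver the two operations agree, because multiple-access regions are polymatroids [4]. Motahari and Khandani [5] study more generally when they agree, and give cardinality bounds of Carathéodory type. On Gaussian channels coded time-sharing is known to help, and there it also averages the transmit power [3], [5], [6]. Bandemer, El Gamal and Kim [7] find the optimal region of random ensembles with coded time-sharing for any number of users.

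For the Han–Kobayashi region, the cardinality bounds we know of are $7$ (see [8], [9]) and $6$ [10]. For $K$ users, counting rate inequalities in the usual way gives a bound exponential in $K$. We know of no matching lower bounds, and of no earlier determination of the worst-case gain.

We give the optimal cardinalities, and the loss caused by using fewer values. For achievability, we split each receiver's rate vector among the values of $U$. This leaves one linear constraint for each interfering message that a receiver decodes. For the converse, we construct deterministic channels in which each ordered pair of users needs its own value of $U$. Three features of the results should be noted.

- The trivial bound is tight. Simple time-sharing always reaches $1/K$ of the uniform time-sharing region, because the users can take turns. It can be held arbitrarily close to that fraction.
- The converse is not specific to random ensembles. It covers all codes in which the senders randomize independently and use at most $m$ one-letter input distributions, whatever their structure and decoders.
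- The benchmark is the region with unrestricted time-sharing. It is not the capacity region, which can exceed even the Han–Kobayashi region [9].

Section II defines the regions and states the three theorems. Section III proves them, with two longer arguments placed in the appendix. Section IV discusses the smallest example and the compact form of the Han–Kobayashi region. Section V lists what remains open.

## II. Time-sharing codes and their rate regions

Throughout, $W$ is a memoryless channel with $K\ge2$ inputs $X_j$ and $K$ outputs $Z_k$. All alphabets are finite and there are no cost constraints. Sender $k$ has an independent message for receiver $k$. We write $[K]=\{1,\dots,K\}$, and $t(S)=\sum_{i\in S}t_i$ for a vector $t$. Logarithms are to base 2.

### A. Time-sharing schemes

One definition covers codes with and without rate splitting.

**Definition 1 (Schemes).** A *scheme* consists of:

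- a finite set of *layers*, each belonging to one sender;
- for each receiver $k$, a *decoding set* $D_k$ of layers that includes all layers of sender $k$;
- a variable $U$ with law $p$ on a finite set of *phases*;
- finite-valued variables $V_i$, one per layer, that are independent given $U$. Each input $X_j$ is a function of $U$ and the layers of sender $j$.

For $S\subseteq D_k$ put
$$f_{k,u}(S)=I(V_S;Z_k\mid V_{D_k\setminus S},U=u),\qquad f_k=\sum_u p_uf_{k,u}.$$
A vector $t\ge0$ of layer rates is *feasible* if
$$t(S)\le f_k(S)\quad\text{for all }k\text{ and all }S\subseteq D_k. \tag{1}$$
The scheme *supports* $R\in\mathbb R_+^K$ if, for some feasible $t$, each $R_j$ is the total rate of the layers of sender $j$.

We use two classes of schemes.

- In a *basic* scheme, sender $j$ has the single layer $V_j=X_j$, and $D_k$ is any subset of $[K]$ containing $k$.
- In a *Han–Kobayashi* (HK) scheme, $K=2$ and each sender has a common and a private layer. Each receiver decodes both layers of its own sender and the common layer of the other.

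**Definition 2 (Regions).** $\mathcal R_m(W)$ is the set of vectors supported by basic schemes with at most $m$ phases, and $\mathcal R_\infty(W)=\bigcup_m\mathcal R_m(W)$. The closed convex hull of $\mathcal R_m(W)$ is $\mathcal C_m(W)$. The sets $\mathcal R_m^{\rm HK}(W)$ and $\mathcal C_m^{\rm HK}(W)$ are defined in the same way from HK schemes.

All these sets are closed under lowering coordinates. For $K=2$, the four choices of decoding sets give the fixed-composition regions of [1], up to boundary points. Thus $\mathcal C_1$ is Chang's simple time-sharing region and $\mathcal C_\infty$ is his uniform time-sharing region.

For general $K$, the union over decoding sets is the region of the i.i.d. ensemble under optimal decoding [7]. The set $\mathcal R_\infty^{\rm HK}$ is the Han–Kobayashi region in its original form [3].

### B. Codes with few phases

**Definition 3.** In a *randomized code* of length $n$, sender $j$ has a uniform message $M_j$ and a finite-valued random code book $c_j$. These $2K$ variables are independent, and $X_j^n$ is a function of $(M_j,c_j)$. The decoders know all code books.

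The code has *$m$ phases* if the positions can be divided into at most $m$ classes such that, for every $j$, the law of $X_{j,\ell}$ depends on the position $\ell$ only through its class.

A vector $R$ is *$m$-phase achievable* if it is a limit of rate vectors of such codes, with $n\to\infty$ and average error probability tending to zero.

We need one standard fact:
$$\text{every vector in }\mathcal R_m\text{ or }\mathcal R_m^{\rm HK}\text{ is }m\text{-phase achievable.} \tag{2}$$
Indeed, (1) is the multiple-access condition at each receiver, so the usual random coding argument applies [3], [7], [10]. Fix a time-sharing sequence whose conditional error probability is at most the average. Given that sequence, the code books are independent and the code has $m$ phases.

### C. Main results

**Theorem 1 (Optimal cardinalities).** For every $K\ge2$ and every $K$-user channel,
$$\mathcal R_\infty=\mathcal R_{K^2},\qquad \mathcal C_\infty=\mathcal C_{K^2-K+1}.$$
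For every two-user channel,
$$\mathcal R^{\rm HK}_\infty=\mathcal R^{\rm HK}_4,\qquad \mathcal C^{\rm HK}_\infty=\mathcal C^{\rm HK}_3.$$
Each of these four statements fails on some deterministic channel if its number of phases is lowered by one. For the first two, this holds for every $K\ge2$.

Let $\rho(K,m)$ be the largest $\rho\le1$ such that $\rho\,\mathcal C_\infty(W)\subseteq\mathcal C_m(W)$ for all $K$-user channels $W$. Define $\rho^{\rm HK}(m)$ likewise from the HK regions.

**Theorem 2 ($K$ users, no rate splitting).** Given $m\ge1$, let $r$ be the positive integer with $r^2-r+1\le m\le r^2+r$.

(a) If $r\ge K$, then $\rho(K,m)=1$.

(b) If $r<K$ and $m<r^2+r$, then $\rho(K,m)=r/K$.

(c) If $r<K$ and $m=r^2+r$, then
$$\frac rK\le\rho(K,m)\le\frac rK\left(1+\frac{(K-1)^2}{r(2^K-2)+K-1}\right)<\frac{r+1}K. \tag{3}$$

The two bounds on $\rho$ in (3) differ by less than $K/(2^K-2)$. For two users we close this gap.

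**Theorem 3 (Two users).**
$$\rho(2,m)=\rho^{\rm HK}(m)=\begin{cases}1/2,&m=1,\\ 2/3,&m=2,\\ 1,&m\ge3.\end{cases}$$

So the binary variable $U$ of the illustration in [1] can still lose a third of the rate, while a ternary one loses nothing after taking the convex hull.

## III. Proof of Theorems 1–3

The achievability part shows what a given number of phases guarantees on every channel. The converse part constructs channels that allow no more.

### A. Achievability

#### 1) Splitting a rate vector among the phases

For a set function $f$ on $D$, let $P(f)=\{t\in\mathbb R_+^D: t(S)\le f(S)\ \text{for all } S\subseteq D\}$. The following is the polymatroid property used for one receiver in [4].

**Lemma 1.** In every scheme, $P(f_k)=\sum_u p_uP(f_{k,u})$, where the sum is a Minkowski sum.

*Proof.* Each $f_{k,u}$ vanishes on the empty set and is nondecreasing. Given $U=u$, independence of the layers gives
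$$f_{k,u}(S)=\sum_{i\in S}H(V_i)-H(V_{D_k}\mid Z_k)+H(V_{D_k\setminus S}\mid Z_k),$$
so $f_{k,u}$ is submodular.

For any $f$ with these three properties, Edmonds's greedy theorem [11] computes the support function of $P(f)$. Label the elements so that $w_1\ge\dots\ge w_s$ are the positive weights of $w$. Then
$$\max_{t\in P(f)}w\cdot t=\sum_{i\le s}w_i\big(f([i])-f([i-1])\big).$$
This is linear in $f$. The two compact convex sets in the lemma therefore have the same support function, and so they coincide. ∎

Discard phases of probability zero. By Lemma 1, a feasible $t$ can be written at each receiver as
$$t|_{D_k}=\sum_up_u\,t^{k,u},\qquad t^{k,u}\in P(f_{k,u}). \tag{4}$$
Different receivers may split the same layer differently. The next lemma counts the constraints that this creates.

#### 2) Reducing the number of phases

**Lemma 2.** Let a scheme support $R$ through $t$. Let $d_i$ be the number of decoding sets containing layer $i$, and put $d=\sum_{i:\,t_i>0}(d_i-1)$. Changing only the law $p$, we have:

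(i) $R$ is a convex combination of vectors, each supported with at most $d+1$ phases;

(ii) $R$ itself is supported with at most $d+K$ phases.

*Proof.* Fix a decomposition (4). Let $\Pi$ be the set of probability vectors $\pi$ on the phases such that, for each layer $i$, the number $\sum_u\pi_ut_i^{k,u}$ is the same for all $k$ with $i\in D_k$. Call this number $t_i(\pi)$.

The vector $t(\pi)$ is feasible when $p$ is replaced by $\pi$. The rate vector $R(\pi)$ that it defines is linear in $\pi$. Also $p\in\Pi$ and $R(p)=R$.

If $t_i=0$, then all $t_i^{k,u}$ vanish and layer $i$ imposes no condition. Hence $\Pi$ is a polytope cut out of the nonnegative orthant by at most $d+1$ linear equations, including normalization. Each vertex has at most $d+1$ nonzero coordinates. Writing $p$ as a convex combination of vertices proves (i).

For (ii), we may assume $R\ne0$. Add $K-1$ linear equations saying that $R(\pi)$ is a multiple $c(\pi)R$ of $R$. The new polytope contains $p$, and its vertices have at most $d+K$ nonzero coordinates. Since $c$ is linear and $c(p)=1$, some vertex has $c\ge1$. That vertex supports $R$. ∎

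A basic scheme has $d\le K(K-1)$, and an HK scheme has $d\le2$. This proves the four equalities in Theorem 1, Theorem 2(a), and the case $m\ge3$ of Theorem 3.

#### 3) Serving $r$ users at a time

**Lemma 3.** For $1\le r\le K$, we have $(r/K)\,\mathcal C_\infty\subseteq\mathcal C_{r^2-r+1}$.

*Proof.* Let a basic scheme support $R$, and let $J\subseteq[K]$ have $r$ elements. Let $R^J$ agree with $R$ on $J$ and vanish elsewhere. For $k\notin J$, replace $D_k$ by $\{k\}$. The new scheme supports $R^J$.

Only $r$ layers can now have positive rate, and each is decoded by at most $r$ receivers. Thus $d\le r(r-1)$, and Lemma 2(i) gives $R^J\in\mathcal C_{r^2-r+1}$. The average of $R^J$ over all $J$ is $(r/K)R$. ∎

This gives the lower bounds in Theorem 2.

#### 4) Two users

Let $\gamma_1$ be the maximum of $I(X_1;Z_1\mid X_2=x_2)$ over $x_2$ and the law of $X_1$. Define $\gamma_2$ symmetrically. In both classes of schemes, $(\gamma_1,0)$ and $(0,\gamma_2)$ are supported with one phase.

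Conditioning on further independent layers cannot decrease $f_{k,u}$. Hence in both classes
$$f_{k,u}(\text{layers of sender }k)\le I(X_k;Z_k\mid X_{3-k},U=u)\le\gamma_k. \tag{5}$$
Every supported $R$ is therefore at most $(\gamma_1,\gamma_2)$, and $R/2$ lies in the convex hull of the one-phase region. This is the lower bound for $m=1$ in Theorem 3. The lower bound for $m=2$ is the following lemma.

**Lemma 4.** For every two-user channel, $\frac23\mathcal C_\infty\subseteq\mathcal C_2$ and $\frac23\mathcal C^{\rm HK}_\infty\subseteq\mathcal C^{\rm HK}_2$.

The proof is in Appendix A. Starting from three phases, it merges the two lighter ones if one phase has probability at least $1/2$. Otherwise it shows that deleting a phase is good enough.

### B. Converse

#### 1) Three families of channels

Put $N=K(K-1)$. We will use the elementary inequality $N\le2^K-2$, valid for all $K\ge2$.

Each channel has a finite set $\mathcal E$ of *modes*. It includes the $N$ ordered pairs $(k,j)$ of distinct users, which we call *arcs*. Each mode $e$ has a vector $a(e)\in\{0,1,2\}^K$. There are also integers $L\ge1$ and $q\ge2$. Sender $j$ transmits
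$$X_j=(E_j,A_j,B_j)\in\mathcal E\times\mathbb Z_q^2\times\mathbb Z_q^L .$$
Let $[A]_a$ denote $A$ with all but its first $a$ coordinates set to zero. The outputs are as follows.

- If $E_1,\dots,E_K$ are not all equal, every receiver sees an erasure symbol.
- If they all equal $e$, every receiver sees $\sum_j[A_j]_{a_j(e)}\in\mathbb Z_q^2$.
- If in addition $e$ is the arc $(k,j)$, receiver $k$ also sees $B_j$.

Within a mode this is a linear deterministic channel in the style of [12]. We use three choices of parameters. In the table, $\mathbf 1$ is the all-ones vector and $\delta_k$ is the $k$th unit vector. Family B depends on an integer $r$ with $1\le r<K$.

| Family | $a(k,j)$ on arcs | Other modes | $L$ | Rate $R^*$ |
|---|---|---|---|---|
| A | $\mathbf 1$ | none | $N$ | $1$ |
| B | $\delta_k$ | mode $0$, with $a(0)=\mathbf 1$ | $r(2^K-2)$ | $\dfrac{L+K-1}{L+N}$ |
| C | $0$ | modes $i\in[K]$, with $a(i)=\mathbf 1+\delta_i$ | $3N$ | $\dfrac{3(K+1)}{4K}$ |

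**Lemma 5.** In each family, $(R^*\log q)\mathbf 1\in\mathcal R_\infty$. For $K=2$ this vector also lies in $\mathcal R^{\rm HK}_\infty$.

*Proof.* Use one phase for each mode. In phase $e$, all senders set $E_j=e$ and choose $A_j,B_j$ independently and uniformly. Take $D_k=[K]$. For nonempty $S$,
$$\frac{f_k(S)}{\log q}=\sum_ep_e\max_{j\in S}a_j(e)+L\sum_{j\in S\setminus\{k\}}p_{(k,j)}.$$
Write $s=|S|$. Note that $|S\setminus\{k\}|\ge s-1$.

In family A, give each arc probability $1/N$. The right side is at least $1+(s-1)=s$.

In family B, take $p_0=L/(L+N)$ and give each arc probability $1/(L+N)$. The right side is at least
$$\frac{L+(K-1)s+L(s-1)}{L+N}=sR^*.$$

In family C, take $p_i=3/(4K)$ and give each arc probability $1/(4N)$. The right side is at least
$$\frac34+\frac{3s}{4K}+\frac34(s-1)=sR^*.$$

For the HK statement, make the private layers constant. ∎

#### 2) An outer bound for codes with $m$ phases

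In the next lemma, $\tau_e$ is the fraction of time during which all senders choose mode $e$. Independent senders can agree on several modes within one phase only by often disagreeing. Inequality (6) states the cost.

**Lemma 6.** Let $R$ be $m$-phase achievable on one of these channels. Then there are numbers $\tau_e\ge0$ and a set $F\subseteq\mathcal E$ with $|F|\le m$ that have two properties. First,
$$\tau+(2^K-2)\sigma\le1,\qquad\text{where }\ \tau=\sum_e\tau_e,\quad\sigma=\sum_{e\notin F}\tau_e. \tag{6}$$
Second, for every nonempty $I\subseteq[K]$ and every linear order $\prec$ on $I$,
$$R(I)\le\Big(\sum_e\tau_e\max_{j\in I}a_j(e)+L\sum_{k,j\in I:\ k\prec j}\tau_{(k,j)}\Big)\log q+|I|\log|\mathcal E|. \tag{7}$$

The proof is in Appendix B. The sequential decoding argument behind (7) follows the acyclic-subgraph bound of index coding [13].

To apply (7), we choose the orders so that no arc of $F$ is counted. This is the greedy bound for the dichromatic number [14].

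**Lemma 7.** Let $F'$ be a set of fewer than $r(r+1)$ arcs on a finite vertex set. The vertices can be partitioned into $r$ linearly ordered classes, some possibly empty, so that no $(k,j)\in F'$ has $k\prec j$ within one class.

*Proof.* Use induction on the number of vertices. Some vertex $v$ has out-degree at most $r-1$. Otherwise there would be at least $r+1$ vertices, each of out-degree at least $r$, giving at least $r(r+1)$ arcs.

Partition the other vertices by induction. One of the $r$ classes contains no out-neighbor of $v$. Place $v$ first in that class. ∎

Now consider family A or B. There $a_j(e)\le1$ and $L\le r(2^K-2)$. Suppose $F$ contains fewer than $r(r+1)$ arcs. Sum (7) over the nonempty classes of Lemma 7. Each arc is counted at most once, and arcs in $F$ are not counted. By (6),
$$R([K])\le(r\tau+L\sigma)\log q+K\log|\mathcal E|\le r\log q+K\log|\mathcal E|. \tag{8}$$

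#### 3) The case $m<r^2+r$

Use family A. Since $|F|\le m<r(r+1)$, the bound (8) holds for every $m$-phase achievable vector. By (2) and linearity, it holds on $\mathcal C_m$. For $K=2$ it also holds on $\mathcal C_m^{\rm HK}$.

Lemma 5 gives a vector of sum rate $K\log q$. Letting $q\to\infty$ yields $\rho(K,m)\le r/K$ and $\rho^{\rm HK}(1)\le1/2$. This completes Theorem 2(b) and the case $m=1$ of Theorem 3.

#### 4) The case $m=r^2+r$

Use family B. If $0\in F$, then $F$ contains at most $r(r+1)-1$ arcs, so (8) holds.

If $0\notin F$, then $\tau_0\le\sigma$. Summing (7) over the $K$ singletons and using (6) gives
$$R([K])\le\big(\tau+(K-1)\tau_0\big)\log q+K\log|\mathcal E|\le\log q+K\log|\mathcal E|.$$
So the final bound in (8) holds in both cases. As before, it extends to $\mathcal C_m$, and to $\mathcal C_m^{\rm HK}$ when $K=2$.

Comparing with Lemma 5 and letting $q\to\infty$ gives
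$$\rho(K,m)\le\frac r{KR^*}=\frac rK\left(1+\frac{(K-1)^2}{L+K-1}\right).$$
The excess over $r/K$ is less than $\frac{(K-1)^2}{K(2^K-2)}$. This is less than $1/K$ because $N\le2^K-2$. So (3) is proved.

For $K=2$ and $r=1$, we have $L=2$ and $R^*=3/4$. The bound is then $2/3$ for both classes of schemes, which completes Theorem 3.

For $r=K-1$, the bound is less than 1. Thus $\mathcal C_{K^2-K}\ne\mathcal C_\infty$ in family B for large $q$. For $K=2$ we likewise get $\mathcal C_2^{\rm HK}\ne\mathcal C_\infty^{\rm HK}$. These are the two sharpness claims of Theorem 1 that involve convex hulls.

#### 5) Without the convex hull

Family C has $K^2$ modes. We show that $(R^*\log q)\mathbf 1$ is not $(K^2-1)$-phase achievable when $q$ is large. By (2) and Lemma 5, this gives the other two sharpness claims.

Suppose that it is achievable for infinitely many $q$. Apply Lemma 6, and pass to a subsequence on which $F$ is constant and each $\tau_e$ converges. The limits satisfy (6), and $F$ omits at least one mode.

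Let $\alpha=\sum_{i\in[K]}\tau_i$, and let $\beta\le1-\alpha$ be the total of $\tau_e$ over the arcs. Divide (7) by $\log q$ and take the limit. Singletons and ordered pairs give
$$R^*\le\alpha+\tau_j,\qquad 2R^*\le\alpha+\tau_k+\tau_j+3N\tau_{(k,j)}. \tag{9}$$

Averaging the first family of inequalities gives $R^*\le(1+1/K)\alpha$, so $\alpha\ge3/4$. Averaging the second gives
$$2R^*\le\Big(1+\frac2K\Big)\alpha+3\beta\le3-\Big(2-\frac2K\Big)\alpha\le\frac32+\frac3{2K}=2R^*.$$
Equality must hold throughout. Hence $\alpha=3/4$, $\beta=1/4$, and every inequality in (9) is tight.

It follows that $\tau_j=3/(4K)$ for all $j$, and $\tau_{(k,j)}=1/(4N)$ for all arcs. Then $\tau=1$ and $\sigma>0$, contradicting (6). This completes the proof of Theorem 1. ∎

## IV. Discussions on time-sharing

### A. The smallest example

Family A with $K=2$ supplies an actual channel for the phenomenon drawn in [1]. Each sender chooses one of two modes, a sum symbol in $\mathbb Z_q$, and two side symbols. If the modes differ, both outputs are erased. If they agree, both receivers see the sum of the two sum symbols. The receiver selected by the mode also sees the side symbols of its interferer.

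Uniform time-sharing between the two modes gives $(\log q,\log q)$. Each receiver learns the interfering message during its own half of the block, and then cancels it over the whole block. This is the kind of gain from joint coding over parallel channels exhibited in [15].

By (8), simple time-sharing has sum rate at most $\log q+2$, even with rate splitting and optimal decoding.

Inequality (7) does not use the restriction on phases. Its singleton case shows that no code gives either user more than $\log q+1$. On this channel, therefore, uniform time-sharing is within one bit per user of capacity. Simple time-sharing gains at most two bits in sum rate over serving one user alone.

### B. The compact Han–Kobayashi region

The Han–Kobayashi region is usually written with the seven inequalities of [8]. The passage between that description and the original one in [8] leaves the time-sharing variable unchanged. Theorem 1 therefore replaces the bounds $|\mathcal Q|\le7$ and $|\mathcal Q|\le6$ by $|\mathcal Q|\le4$, and this is the best possible bound over all channels. Lemma 2 changes only the phase probabilities, so it does not enlarge the other auxiliary alphabets.

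## V. Future directions

For $K\ge3$ and $r<K$, we have not found the exact value of $\rho(K,r^2+r)$. The two-user value $2/3$ shows that the lower bound in (3) need not be tight.

Lemma 2 also applies to $K$-user schemes with many layers per sender, but we do not know whether its bounds are sharp there. Finally, our examples rely on modes that require exact agreement among the senders. The corresponding worst-case fractions for Gaussian channels are not addressed here.

## Appendix

### A. Proof of Lemma 4

We treat both classes together, and write $\mathcal C_2$ for the region of the class in question. By Lemma 2(i), it suffices to show $\frac23R\in\mathcal C_2$ when $R$ is supported by a scheme with three phases of positive probability.

In a basic scheme with $D_k=\{k\}$ for some $k$, we have $d\le1$, so $R\in\mathcal C_2$ already. In the remaining basic schemes, both receivers decode both layers. We call these layers common and add constant private layers of rate zero. In all cases, then, each receiver decodes both common layers.

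#### 1) Some phase has probability at least $1/2$

Say $p_1\ge1/2$, and put $s=\sqrt{p_2}+\sqrt{p_3}$. We replace phases 2 and 3 by a single phase $*$.

In phase $*$, sender $j$ independently draws a label $\Lambda_j\in\{2,3\}$ with $\Pr(\Lambda_j=u)=\sqrt{p_u}/s$. It also draws independent copies of its layers for phase 2 and for phase 3. Its new common layer consists of $\Lambda_j$ and both common copies. Its new private layer consists of both private copies. It transmits the symbol prescribed by phase $\Lambda_j$.

In the basic class, replacing the new common layer by the transmitted symbol leaves every $f_{k,*}(S)$ unchanged. So the new scheme is still basic.

The pair $\Lambda=(\Lambda_1,\Lambda_2)$ is a function of $V_{D_k}$ for both $k$. Within phase $*$ we therefore have
$$\begin{aligned}f_{k,*}(S)&=H(Z_k\mid V_{D_k\setminus S})-H(Z_k\mid V_{D_k})\\&\ge I(V_S;Z_k\mid V_{D_k\setminus S},\Lambda)\\&\ge\frac{p_2f_{k,2}(S)+p_3f_{k,3}(S)}{s^2}.\end{aligned}$$
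The last step keeps only the events $\Lambda=(2,2)$ and $\Lambda=(3,3)$.

Put $g=p_1+s^2$. Give phases $1$ and $*$ the probabilities $p_1/g$ and $s^2/g$. The new set functions are at least $f_k/g$, so $R/g\in\mathcal C_2$. Finally,
$$g=1+2\sqrt{p_2p_3}\le2-p_1\le\tfrac32 .$$

#### 2) Every phase has probability less than $1/2$

Suppose $\frac23R\notin\mathcal C_2$. The set $\mathcal C_2$ is compact, convex and closed under lowering coordinates. Hence there is $\lambda\in\mathbb R_+^2$ with
$$\lambda\cdot R'\le1\ \text{ for all }R'\in\mathcal C_2,\qquad v:=\lambda\cdot R>\tfrac32 .$$
In particular $\lambda_k\gamma_k\le1$ for $k=1,2$.

Take a decomposition (4). Denote the common and private layers of sender $j$ by $j\mathrm c$ and $j\mathrm p$, and define
$$x_u=\lambda_1\big(t^{1,u}_{1\mathrm p}+t^{1,u}_{1\mathrm c}\big),\qquad x'_u=\lambda_1\big(t^{1,u}_{1\mathrm p}+t^{2,u}_{1\mathrm c}\big),$$
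$$y_u=\lambda_2\big(t^{2,u}_{2\mathrm p}+t^{2,u}_{2\mathrm c}\big),\qquad y'_u=\lambda_2\big(t^{2,u}_{2\mathrm p}+t^{1,u}_{2\mathrm c}\big).$$
All these numbers are nonnegative, and (5) gives $x_u,y_u\le1$. Under $p$, both $x$ and $x'$ have mean $\lambda_1R_1$. Both $y$ and $y'$ have mean $\lambda_2R_2$. Put
$$h_u=\max(x_u,x_u')+\max(y_u,y_u').$$

Delete a phase $w$, and give the other phases probabilities $p_u/(1-p_w)$. The vector $\sum_{u\ne w}p_ut^{k,u}/(1-p_w)$ satisfies the new constraints of receiver $k$. Give each layer the smallest of its values at the receivers that decode it. This is a feasible choice with two phases, and its weighted sum rate is $(v-p_wh_w)/(1-p_w)$.

That rate is at most 1. Since $v-1>1/2>p_w$, we obtain
$$p_wh_w\ge v-1+p_w>2p_w\qquad(w=1,2,3). \tag{10}$$

Thus $h_w>2$. As $x_w,y_w\le1$, this forces $x'_w>x_w$ or $y'_w>y_w$. At most one of $(x_w-x'_w)^+$ and $(y_w-y'_w)^+$ is therefore nonzero, and each is at most 1. Consequently
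$$\sum_wp_wh_w=\sum_wp_w\big(x'_w+y'_w+(x_w-x'_w)^++(y_w-y'_w)^+\big)\le v+1 .$$
Summing (10) over $w$ gives $\sum_wp_wh_w\ge3v-2$. Hence $v\le3/2$, a contradiction. ∎

### B. Proof of Lemma 6

Fix an $m$-phase code of length $n$ whose decoders each have average error probability at most $\epsilon$. Define
$$\tau_e=\frac1n\sum_{\ell=1}^n\Pr(E_{1,\ell}=\dots=E_{K,\ell}=e).$$
The probabilities are over messages and code books.

#### 1) Proof of (6)

At a fixed position, the modes $E_1,\dots,E_K$ are independent. Put $\theta(e)=\prod_j\Pr(E_j=e)$, and let $e^*$ maximize $\theta$.

For $e\ne e^*$, consider the $2^K-2$ nonconstant vectors in $\{e,e^*\}^K$. Pair each with the vector obtained by exchanging $e$ and $e^*$. The two probabilities in a pair have product $\theta(e)\theta(e^*)\ge\theta(e)^2$, so their sum is at least $2\theta(e)$. These vectors therefore have total probability at least $(2^K-2)\theta(e)$.

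The sets of vectors for different $e$ are disjoint, and they contain no constant vector. Hence
$$\sum_e\theta(e)+(2^K-2)\sum_{e\ne e^*}\theta(e)\le1 .$$

The function $\theta$ depends only on the class of the position. Choose one maximizer for each class, and let $F$ be the set of chosen modes. Then $|F|\le m$, and averaging over the positions gives (6).

#### 2) Proof of (7)

Fix $I$ and $\prec$. Let $G$ consist of all code books, the messages $M_j$ for $j\notin I$, and the mode sequences $E_j^n$ for $j\in I$. Then $G$ determines the mode of every sender at every position.

Define a record $Y$ as follows. At each position where all senders choose the same mode $e$, it contains
$$\sum_{j\in I}[A_j]_{a_j(e)}.$$
If that mode is an arc $(k,j)$ with $k,j\in I$ and $k\prec j$, the record also contains $B_j$. Nothing is recorded at other positions.

Given $G$, the entry at a position with agreed mode $e$ has at most $q^{b(e)}$ possible values, where
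$$b(e)=\max_{j\in I}a_j(e)+L\cdot\mathbb 1\{e=(k,j)\text{ for some }k\prec j\text{ in }I\}.$$
Therefore
$$H(Y\mid G)\le n\log q\sum_e\tau_eb(e). \tag{11}$$

For $k\in I$, the output $Z_k^n$ is a function of $G$, $Y$ and the messages $M_j$ with $j\in I$, $j\prec k$. To see this, note first that $G$ locates the erasures. The common sum is the recorded partial sum plus terms known from $G$. A side output $B_j$ at receiver $k$ is known in each of the three possible cases:

- from $G$, if $j\notin I$;
- from $M_j$ and its code book, if $j\prec k$;
- from $Y$, if $k\prec j$.

Let $R^{(n)}$ be the rate vector of the code. The chain rule in the order $\prec$, followed by Fano's inequality, gives
$$H(M_I\mid G,Y)\le\sum_{k\in I}H(M_k\mid Z_k^n,c_1,\dots,c_K)\le|I|+\epsilon nR^{(n)}(I). \tag{12}$$

The messages in $I$ are independent of the code books and of the other messages. The mode sequences of the senders in $I$ have entropy at most $n|I|\log|\mathcal E|$. Hence
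$$nR^{(n)}(I)\le n|I|\log|\mathcal E|+H(Y\mid G)+H(M_I\mid G,Y).$$
Substituting (11) and (12) yields
$$(1-\epsilon)R^{(n)}(I)\le\log q\sum_e\tau_eb(e)+|I|\log|\mathcal E|+\frac{|I|}n .$$

Finally, take a sequence of codes achieving $R$. Pass to a subsequence on which $F$ is constant and every $\tau_e$ converges. Neither $F$ nor the $\tau_e$ depend on $I$ or $\prec$, so the limits satisfy (6) and all the inequalities (7) simultaneously. ∎
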